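# Bounding sample selection bias by changing the baseline category

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selection correction for an unordered outcome can be computed one category at a time, with the baseline category recovered as a residual. In this paper, I ask what is learned by changing the baseline. With $q\ge3$ categories, under either the local logistic or the local Gaussian representation, the $q$ answers agree only if the instrument leaves the composition of the selected sample unchanged. Otherwise they are the vertices of a simplex whose size is quadratic in that change. Under an explicit condition on the data, the logistic simplex is exactly the identified set for a shape restriction weaker than log-concavity. The Gaussian simplex gives sharp upper bounds on all category probabilities in the multinomial probit selection model with unrestricted covariance. For three categories, I determine the closure of that model's identified set.

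## 1. Introduction

Many outcomes that are observed only in a selected sample are choices among unordered alternatives, such as an occupation or a health care provider. Models for these outcomes name one category as the baseline. In a multinomial logit this is a normalization. In a selection correction it can change the answer.

The classical corrections are those of Heckman (1979) for a continuous outcome and Van de Ven and Van Praag (1981) for a binary one. Han and Vytlacil (2017) study identification of binary models with other copulas. Chernozhukov, Fernández-Val and Luo (2026), henceforth CFL, correct each event $\{Y^*\le y\}$ by assuming that a local Gaussian correlation does not depend on a binary instrument. Chernozhukov et al. (2024) use this *sorting exclusion* for treatment effects.

Boussim (2025) adapts the idea to unordered outcomes. That paper uses a local logistic representation, imposes the sorting exclusion on $q-1$ categories, and obtains the last probability by subtraction. The choice of the last category is described as being without loss of generality. Since there are $q$ such choices, it is natural to ask how the $q$ answers are related to each other and to the truth.

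This paper makes three contributions. First, I show that the answers disagree in a fixed direction: a category receives its smallest probability when it is the baseline. The answers span a simplex. In the Gaussian case, this simplex also contains the CFL answer for each of the $q!$ orderings of the categories.

Second, I show that the simplex contains the true distribution under a concavity restriction that treats all categories alike and does not require the sorting exclusion for any of them. In the logistic case, I give a necessary and sufficient condition for every point of the simplex to be attained.

Third, I study the multinomial probit selection model with unrestricted covariance. Identification of multinomial probit covariances is fragile even without selection (Keane, 1992). I show that a binary probit correction of one category against the rest, although misspecified, returns the sharp upper bound on that category's probability. With three categories, nine inequalities describe the identified set up to closure.

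The closest work on bounds is as follows. Manski (1990) gives bounds without shape restrictions, and CFL give bounds under relaxations of the sorting exclusion for ordered events. Brinch et al. (2017) extrapolate marginal response curves parametrically. Mogstad et al. (2018) impose shape restrictions on them by linear programming, which does not apply here because my class of curves is not convex. Boussim (2026) gives a baseline-free method for treatment effects, which needs outcomes in both treatment arms. Kim (2026) studies a multinomial selection rule rather than a multinomial outcome.

My tools are the inequalities of Prékopa (1973) and Ehrhard (1983), a crossing argument of the kind used by Karlin and Novikoff (1963), and degree theory. Caplin and Nalebuff (1991) used generalized concavity of choice probabilities to study price equilibria.

Section 2 restates the local representations in terms of response curves. Section 3 contains the first two results and Section 4 the third. Section 5 discusses estimation and gives an example, and Section 6 concludes. All proofs are in the Appendix.

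## 2. Local representations as response curves

A local representation writes the joint probability of two events with probabilities $u,s\in(0,1)$ as $C(u,s;\omega)$. I consider two of them. To each I attach a distribution function $F$ on an open interval $\mathcal V$ and a strictly increasing link $G$, with $G(-\infty)=0$.

**Logistic case.** The representation of Boussim (2025), based on Ali et al. (1978), is
$$C(u,s;\omega)=\frac{us}{1-\omega(1-u)(1-s)}.$$
Here $F$ is uniform on $\mathcal V=(0,1)$ and $G(t)=t^{-2}$ for $t<0$. I allow every $\omega<1/(1-u)$. The range $[-1,1]$ used in that paper does not reach all joint probabilities: at $u=s=1/2$ it gives only $[1/5,1/3]$.

**Gaussian case.** The representation of CFL is
$$C(u,s;\omega)=\Phi_2\big(\Phi^{-1}(u),\Phi^{-1}(s);\omega\big),\qquad |\omega|<1.$$
Here $\mathcal V=\mathbb R$ and $F=G=\Phi$.

Fix $0<s_0<s_1<1$, put $\nu_z=F^{-1}(s_z)$, and divide $\mathcal V$ into three strata:
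$$I_1=\{v\le\nu_0\},\qquad I_2=\{\nu_0<v\le\nu_1\},\qquad I_3=\{v>\nu_1\}.$$

**Lemma 1.**

*(i) For every $(u,\omega)$ there is an affine function $\ell$ such that*
$$C(u,F(\nu);\omega)=\int_{v\le\nu}G(\ell)\,dF\quad\text{for all }\nu\in\mathcal V,\qquad u=\int G(\ell)\,dF.$$
*In the Gaussian case, every affine function arises in this way.*

*(ii) At most one affine $\ell$ gives $G(\ell)$ prescribed integrals over two adjacent strata. In the Gaussian case, it exists whenever each prescribed value lies strictly between zero and the mass of its stratum. It then depends smoothly on these values and on $(s_0,s_1)$.*

The Gaussian single-index form and its uniqueness are in CFL. The next lemma compares an affine index with a concave one.

**Lemma 2.** *Let $\ell$ be affine and let $h:\mathcal V\to[-\infty,\infty)$ be concave, both with values in the domain of $G$. Suppose that $G(h)$ and $G(\ell)$ have the same integral over $I_1$ and the same integral over $I_2$. Then $h\le\ell$ on $I_3$ and on some initial interval of $\mathcal V$. If the integrals over $I_3$ also agree, then $h=\ell$ almost everywhere. The mirror statement, with $I_1$ and $I_3$ exchanged, also holds.*

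## 3. Model and identification

The latent outcome $Y^*$ takes values in $\{c_1,\dots,c_q\}$, with $q\ge3$ and $\pi_k=\mathbb P(Y^*=c_k)$. The instrument $Z$ takes both values $0$ and $1$ with positive probability. Selection follows
$$S=1\{V\le\nu_Z\},$$
where the continuous unobservable $V$ is normalized to have distribution $F$. The outcome $Y=Y^*$ is observed only if $S=1$. The three strata are therefore the always selected, the compliers and the never selected. Everything may be read conditionally on covariates, with no restrictions across their values.

The data give
$$s_z=\mathbb P(S=1\mid Z=z),\qquad p_{k,z}=\mathbb P(Y=c_k,S=1\mid Z=z),\qquad r_{k,z}=p_{k,z}/s_z .$$
Write $m_{k1}=p_{k,0}$ and $m_{k2}=p_{k,1}-p_{k,0}$. Let $\delta_k=r_{k,1}-r_{k,0}$ be the change in the composition of the selected sample. The sorting exclusion for category $k$ says that $u=\pi_k$ solves, for some $\omega$,
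$$p_{k,z}=C(u,s_z;\omega),\qquad z=0,1. \tag{1}$$

**Assumption 1.**

- Independence: $(Y^*,V)$ is independent of $Z$.
- Relevance: $0<s_0<s_1<1$.
- Positivity: $m_{k1}>0$ and $m_{k2}>0$ for all $k$.
- Solvability: system (1) has a solution for every $k$. In the Gaussian case this follows from Lemma 1.

By Lemma 1, the solution $u$ of (1) is unique. I denote it by $\bar\pi_k$, its affine function by $\ell_k$, and its fitted curve by $f_k=G(\ell_k)$. These objects are functions of the data, whether or not the exclusion holds.

### 3.1. The baseline simplex

Define the gap $\Delta=\sum_k\bar\pi_k-1$. With baseline $b$, the correction reports
$$\pi^{(b)}_k=\bar\pi_k\quad(k\ne b),\qquad \pi^{(b)}_b=\bar\pi_b-\Delta .$$
When $\Delta\ge0$, the convex hull of these $q$ vectors is the *baseline simplex*
$$\mathcal T=\Big\{x\in\mathbb R^q:\ \sum_kx_k=1,\quad x_k\le\bar\pi_k\text{ for all }k\Big\}.$$

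**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) In both cases $\Delta\ge0$. Equality holds if and only if $\delta=0$, and then $\bar\pi_k=r_{k,0}$ for all $k$.*

*(ii) In the logistic case, with $\theta=(1-s_0)/(s_1-s_0)>1$,*
$$\bar\pi_k=\frac{r_{k,0}\,r_{k,1}}{r_{k,0}-(\theta-1)\delta_k},\qquad \Delta=\theta(\theta-1)\sum_k\frac{\delta_k^2}{r_{k,0}-(\theta-1)\delta_k}. \tag{2}$$
*In the Gaussian case, $\Delta=O(\|\delta\|^2)$ as $\delta\to0$ with $s_0$, $s_1$ and the $r_{k,0}$ fixed.*

*(iii) In the Gaussian case, order the categories in any way, correct each cumulative event as in CFL, and take differences. The resulting vector lies in $\mathcal T$.*

The exclusion can thus hold for all $q$ categories only when both selected samples are representative of the population. Whenever there is selection bias, at most one baseline is valid.

In the logistic case this has a familiar interpretation. Equation (1) says that the odds ratio between $Z$ and $S$ within category $k$ equals the marginal odds ratio. The gap reflects the noncollapsibility of odds ratios (Greenland et al., 1999). In the Gaussian case, the sign of the gap comes from Ehrhard's inequality.

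### 3.2. The simplex as an identified set

Let $g_k(v)=\mathbb P(Y^*=c_k\mid V=v)$ be the response curves. I say that nonnegative curves summing to one almost everywhere *fit the data* if
$$\int_{I_j}g_k\,dF=m_{kj},\qquad j=1,2,\quad k=1,\dots,q.$$
Any such curves define a model that reproduces the observed distribution, with $\pi_k=\int g_k\,dF$. I replace the sorting exclusion with the following restriction.

**Assumption 2 (Concave response).** For every $k$, the function $G^{-1}(g_k):\mathcal V\to[-\infty,\infty)$ is concave.

Let $\mathcal I$ be the identified set for $\pi$ under Assumptions 1 and 2. Lemma 2 gives $g_k\le f_k$ on $I_3$, and hence $\pi_k\le\bar\pi_k$. In both cases, therefore,
$$\mathcal I\subseteq\mathcal T. \tag{3}$$

In the logistic case, Assumption 2 says that $g_k^{-1/2}$ is convex in the selection rank. This holds for linear, concave and log-concave curves.

In particular, it holds when $Y^*$ maximizes $\alpha_k+\beta_kV+\varepsilon_k$, where $\varepsilon$ is independent of $V$ and has any log-concave density. Indeed, under such a density the probability of a translated convex set is log-concave in the translation (Prékopa, 1973). It also holds in the model of Boussim (2025), for any baseline, when the exclusion is valid at every selection rate. The baseline curve is then one minus a sum of convex curves.

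**Theorem 2.** *Suppose Assumption 1 holds in the logistic case. Then $\mathcal I=\mathcal T$ if and only if*
$$\sum_{k\ne b}f_k(0)\le1\quad\text{and}\quad\sum_{k\ne b}f_k(1)\le1\qquad\text{for every }b. \tag{4}$$

Condition (4) says that each baseline's residual curve $1-\sum_{k\ne b}f_k$ is nonnegative, so that each of the $q$ solutions is a proper probability model. It holds strictly at $\delta=0$, and hence for all small $\delta$. To check it, let $\omega_k$ be the association parameter that solves (1), and put $a_k=\omega_k(1-\bar\pi_k)$. Then $f_k(0)=\bar\pi_k/(1-a_k)$ and $f_k(1)=\bar\pi_k(1-a_k)$.

The difficulty in Theorem 2 is to attain the points between the vertices, because averaging response curves need not preserve Assumption 2. The proof builds a family of choice models in which a weight $\lambda_k$ controls the curvature of category $k$. A fixed point then removes the curvature from every category whose probability falls short of its target.

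## 4. Multinomial probit model with sample selection

This section concerns the Gaussian case. In the multinomial probit selection model, $Y^*$ is the category that maximizes
$$U_k=\alpha_k+\beta_kV+\varepsilon_k .$$
The vector $\varepsilon$ is normal with mean zero and independent of $V$. The covariance matrix of the differences $\varepsilon_k-\varepsilon_q$, $k<q$, is nonsingular and otherwise unrestricted. Let $\mathcal P$ be the set of distributions $\pi$ generated by the models of this kind that fit the data.

**Lemma 3.** *Let $\xi$ be a standard normal vector in a Euclidean space $E$, independent of $V$. Let $K_1,\dots,K_q$ be closed convex sets that cover $\mathbb R\times E$ and have disjoint interiors. Suppose that, almost surely, $Y^*=c_k$ when $(V,\xi)\in K_k$. Then Assumption 1 implies Assumption 2.*

The lemma covers multinomial probit, ordered probit, the response patterns of a multivariate probit, and complete rankings of normal utilities. By (3), the Gaussian simplex contains the true distribution in all these models. The next result shows that none of its facets can be moved inward.

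**Theorem 3.** *Suppose Assumption 1 holds. Then $\emptyset\ne\mathcal P\subseteq\mathcal I\subseteq\mathcal T$, and*
$$\sup_{\pi\in\mathcal P}\pi_k=\bar\pi_k\qquad\text{for every }k .$$
*The diameter of $\mathcal P$ in the maximum norm lies between $\Delta/q$ and $\Delta$. In particular, $\pi$ is point identified if and only if $\delta=0$.*

No multivariate normal integral and no search over covariance matrices is needed. The $q$ sharp upper bounds come from $q$ binary corrections. By Theorem 1(ii), the cost of not knowing the covariance matrix is of second order in $\delta$.

The lower bounds $\bar\pi_k-\Delta$ need not be sharp, because the residual curve can be negative in a tail. For $q=3$, accounting for this in both tails gives the whole answer.

Consider a candidate $x$ with $\sum_kx_k=1$ and $m_{k3}:=x_k-p_{k,1}>0$ for all $k$. Let $\tilde f_k=\Phi(\tilde\ell_k)$ be the curve from Lemma 1(ii) that has integral $m_{k2}$ over $I_2$ and $m_{k3}$ over $I_3$. Let $\mathcal C$ be the set of candidates that satisfy, for each $k$ and with $\{i,j,k\}=\{1,2,3\}$,
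$$x_k\le\bar\pi_k,\qquad m_{k3}\ge\int_{I_3}(1-f_i-f_j)_+\,d\Phi,\qquad m_{k1}\ge\int_{I_1}(1-\tilde f_i-\tilde f_j)_+\,d\Phi. \tag{5}$$

**Theorem 4.** *Suppose Assumption 1 holds and $q=3$. Then $\mathcal P\subseteq\mathcal C\subseteq\overline{\mathcal P}$. Moreover, every candidate that belongs to $\mathcal I$ belongs to $\mathcal C$.*

Without the positive part, the second inequality in (5) would be $x_k\ge\bar\pi_k-\Delta$. The third makes the same extrapolation backward, from the candidate to the always selected.

The last claim says that, with three categories, joint normality adds essentially nothing to concavity of the functions $\Phi^{-1}(g_k)$. Any candidate compatible with that nonparametric restriction is a limit of trinomial probit distributions that fit the data exactly.

## 5. Estimation and illustration

Estimation consists of solving (1) at the sample frequencies for every category, including the baseline. Each $\bar\pi_k$ is a smooth function of the cell probabilities, so under random sampling the delta method gives asymptotic normality and standard errors. Replace each $\bar\pi_k$ in the definition of $\mathcal T$ by its one-sided upper confidence limit at level $1-\alpha/q$. By Bonferroni's inequality, at any fixed distribution satisfying Assumption 1, the resulting region covers $\mathcal T$ with asymptotic probability at least $1-\alpha$.

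For a numerical example, take $s_0=0.5$ and $s_1=0.75$. Let the selected shares be $(0.50,0.30,0.20)$ at $Z=0$ and $(0.45,0.32,0.23)$ at $Z=1$. The logistic association parameters are $(0.62,-0.43,-0.97)$. All lie in $(-1,1)$, so the interiority condition of Boussim (2025) holds for each baseline.

**Table 1.** Logistic corrections under the three baselines.

| | $\pi_1$ | $\pi_2$ | $\pi_3$ |
|---|---|---|---|
| Baseline $c_1$ | 0.387 | 0.343 | 0.271 |
| Baseline $c_2$ | 0.409 | 0.320 | 0.271 |
| Baseline $c_3$ | 0.409 | 0.343 | 0.248 |

Here $f(0)=(0.643,0.267,0.159)$ and $f(1)=(0.260,0.441,0.462)$, so (4) holds. The triangle spanned by the three rows is exactly the identified set. Each probability is confined to an interval of length $\Delta\approx0.023$. Without Assumption 2, the length is $1-s_1=0.25$.

## 6. Conclusion

The choice of baseline is an identifying assumption, and reporting the answer for every baseline gives bounds under a restriction that needs no baseline. Under condition (4), the logistic answers span the identified set. The Gaussian answers give sharp upper bounds for multinomial probit with any number of categories.

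The results have three limits. For multinomial probit with $q\ge4$, I prove that the lower bounds are valid but do not characterize the sharp ones. When (4) fails, the logistic simplex is only an outer set. Finally, the logistic and Gaussian versions of Assumption 2 are different restrictions, and a small simplex under one is not evidence against the other.

## Appendix A. Proofs

### A.1. Proof of Lemma 1

(i) In the logistic case, put $a=\omega(1-u)<1$. Then $C$ vanishes at $s=0$, equals $u$ at $s=1$, and has derivative $u(1-a)/(1-a+as)^2$ in $s$. So we can take
$$\ell(v)=-\frac{1-a+av}{\sqrt{u(1-a)}},$$
which is negative on $[0,1]$. In the Gaussian case, conditioning on the second normal variable gives $\ell(v)=(\Phi^{-1}(u)-\omega v)/\sqrt{1-\omega^2}$. This ranges over all affine functions.

(ii) Since $G$ is strictly increasing, the difference of two solutions vanishes at an interior point of each stratum. Being affine, it is zero.

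For Gaussian existence, note that each slope determines a unique intercept that matches the left stratum, and this intercept is continuous in the slope. As the slope tends to $\pm\infty$, the zero of the line converges to an interior point of the left stratum. The integral over the right stratum therefore tends to its full mass in one direction and to zero in the other. The intermediate value theorem gives a solution.

The rows of the Jacobian are the vectors $\int(1,v)\,\phi(\ell(v))\,dF$ over the two strata. They are not proportional, because the corresponding weighted means of $v$ lie in different strata. Smoothness follows from the implicit function theorem. ∎

### A.2. Proof of Lemma 2

The function $\kappa=h-\ell$ is concave. By equality of the integrals, the interior of each of $I_1$ and $I_2$ contains a point where $\kappa\ge0$ and a point where $\kappa\le0$.

Suppose $\kappa>0$ at some point of $I_3$. Since $\kappa\ge0$ at a point of $I_1$, concavity gives $\kappa>0$ on $I_2$, a contradiction. So $\kappa\le0$ on $I_3$.

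Next take $v_1\in I_1$ and $v_2\in I_2$ with $\kappa(v_1)\le0\le\kappa(v_2)$. Concavity gives $\kappa\le0$ to the left of $v_1$.

If the integrals over $I_3$ agree, then $\kappa=0$ almost everywhere on $I_3$. Concavity now gives $\kappa\le0$ everywhere, and equality of the integrals forces $\kappa=0$ almost everywhere. The mirror statement follows by reflection. ∎

### A.3. Proof of Lemma 3

Let $K_k(v)\subseteq E$ be the section of $K_k$ at $v$, and let $\gamma$ be standard Gaussian measure on $E$. Take $g_k(v)=\gamma(K_k(v))$.

I first show that $g_k<1$ everywhere. By positivity, each $K_j$ has interior points on both sides of the hyperplane $v=\nu_0$, and hence on it. If $g_k(v)=1$ for some $v$, then $K_k(v)=E$. The closed convex set $K_k$ is then a slab $J\times E$, with $\nu_0$ interior to $J$. Its interior meets that of every other $K_j$, a contradiction.

Ehrhard's inequality states that, for convex sets $A,B$ of positive measure and $t\in(0,1)$,
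$$\Phi^{-1}\big(\gamma(tA+(1-t)B)\big)\ge t\,\Phi^{-1}(\gamma(A))+(1-t)\,\Phi^{-1}(\gamma(B)).$$
Since $tK_k(v)+(1-t)K_k(v')\subseteq K_k(tv+(1-t)v')$, the function $\Phi^{-1}(g_k)$ is concave. ∎

### A.4. An existence lemma

Let $\mathcal S$ be the set of strictly positive probability vectors in $\mathbb R^q$. A *kernel* is a continuous map $\sigma:\mathbb R^q\times\mathcal S\to\mathcal S$ with two properties.

- **(K1)** Adding a constant to all entries of $y$ does not change $\sigma(y,\lambda)$. For each $\lambda$, the map $\sigma(\cdot,\lambda)$ is a bijection from $\{y:y_q=0\}$ onto $\mathcal S$.
- **(K2)** For $j\neq k$, $\sigma_k(y,\lambda)\to0$ as $y_j-y_k\to\infty$, uniformly over the other entries of $y$ and over compact sets of $\lambda$.

A triple $(\alpha,\beta,\lambda)$ defines the curves $g(v)=\sigma(\alpha+\beta(v-\nu_0),\lambda)$ and the distribution $\pi(\alpha,\beta,\lambda)=\int g\,dF$.

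**Lemma 4.** *Suppose Assumption 1 holds. Let $\sigma$ be a kernel and let $\Psi:\overline{\mathcal S}\to\mathcal S$ be continuous. Then there is a triple whose curves fit the data and which satisfies $\lambda=\Psi(\pi(\alpha,\beta,\lambda))$.*

*Proof.* Normalize $\alpha_q=\beta_q=0$ and fix $\lambda^\circ\in\mathcal S$. For $t\in[0,1]$, put $w_t(v)=(1-t)(v-\nu_0)+t\operatorname{sgn}(v-\nu_0)$ and
$$H_t(\alpha,\beta,\lambda)=\begin{pmatrix}\int_{I_1}\sigma(\alpha+\beta w_t,\lambda)\,dF-m_{\cdot1}\\ \int_{I_2}\sigma(\alpha+\beta w_t,\lambda)\,dF-m_{\cdot2}\\ \lambda-(1-t)\Psi(\pi(\alpha,\beta,\lambda))-t\lambda^\circ\end{pmatrix}.$$
Each block sums to zero, so the domain and the target both have dimension $3(q-1)$. The map is jointly continuous. We need a zero of $H_0$.

At a zero of any $H_t$, the vector $\lambda$ lies in the convex hull of $\lambda^\circ$ and the range of $\Psi$. This is a compact subset of $\mathcal S$.

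Suppose $(\alpha,\beta)$ were unbounded along a sequence of zeros. Along a subsequence, for some $k$, we would have $R=|\alpha_k|+|\beta_k|\to\infty$, $(\alpha_k,\beta_k)/R\to(a,b)\ne0$ and $t\to t^*$. The function $w_{t^*}$ is negative inside $I_1$ and positive on $I_2$. Hence $a+bw_{t^*}$ has a constant strict sign inside one of these two strata. By (K2), either $\sigma_k$ or $\sigma_q$ tends to zero there. Its integral then tends to zero, which contradicts positivity.

All zeros thus lie in one compact subset of the domain, and the Brouwer degree of $H_t$ at zero does not depend on $t$ (Deimling, 1985, Chapter 1). Finally,
$$H_1=\big(s_0\,\sigma(\alpha-\beta,\lambda)-m_{\cdot1},\ \ (s_1-s_0)\,\sigma(\alpha+\beta,\lambda)-m_{\cdot2},\ \ \lambda-\lambda^\circ\big).$$
By (K1), this continuous map is injective and has a zero, so its degree is $\pm1$. Therefore $H_0$ has a zero. ∎

I use the lemma in two ways.

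**Approaching a target.** Let $x\in\mathbb R^q$ sum to one. For $N=1,2,\dots$, apply the lemma with $\Psi(\pi)_k$ proportional to $\exp(N(\pi_k-x_k))$. This gives curves $g^N$ that fit the data, with weights $\lambda^N$ and distributions $\pi^N$. Along a subsequence, $\pi^N\to x+e$ with $\sum_ke_k=0$. By the form of $\Psi$,
$$e_k<e_j\quad\Longrightarrow\quad\lambda^N_k/\lambda^N_j\to0. \tag{6}$$

**Probit models.** If the errors have an everywhere positive density, the choice probability map is a bijection from $\{y_q=0\}$ onto $\mathcal S$ (Hofbauer and Sandholm, 2002; Norets and Takahashi, 2013). This applies to normal errors with nonsingular differences, after adding a common independent normal term. With $d_{kj}$ the standard deviation of $\varepsilon_k-\varepsilon_j$, we also have $\sigma_k\le\Phi((y_k-y_j)/d_{kj})$.

Probit choice probabilities therefore form a kernel whenever the covariance is continuous in $\lambda$. Taking it constant shows that every admissible covariance matrix is compatible with the data.

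In any probit model that fits the data, define the affine functions
$$L_{kj}(v)=\mathbb E[U_k-U_j\mid V=v]/d_{kj}.$$
They satisfy $g_k\le\Phi(L_{kj})$ and $g_j\le\Phi(-L_{kj})$. The sign argument in the proof of Lemma 4, with $t=0$, then gives the following bound.

**(B)** *The coefficients of the $L_{kj}$ are bounded, uniformly over all probit models that fit the data.*

### A.5. Proof of Theorem 1

**Step 1: The logistic case.** With $a=\omega(1-u)$, system (1) reads $1/r_{k,z}=(1-a(1-s_z))/u$. Since $\theta(1-s_1)=(\theta-1)(1-s_0)$, eliminating $a$ gives
$$\frac1{\bar\pi_k}=\frac{\theta}{r_{k,1}}-\frac{\theta-1}{r_{k,0}}.$$
This is the first formula in (2). Its denominator is positive by solvability. Rearranging,
$$\bar\pi_k=r_{k,0}+\theta\delta_k+\frac{\theta(\theta-1)\delta_k^2}{r_{k,0}-(\theta-1)\delta_k}.$$
Summing over $k$ and using $\sum_k\delta_k=0$ proves (i) and (ii).

**Step 2: The Gaussian case.** By Section A.4, some probit model fits the data. By Lemmas 2 and 3, its distribution satisfies $\pi_k\le\bar\pi_k$ for all $k$. Hence $\Delta\ge0$.

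If $\Delta=0$, all these inequalities are equalities. Lemma 2 and continuity then give $\sum_k\Phi(\ell_k)\equiv1$. Suppose some $\ell_k$ is not constant. In the direction where $\Phi(\ell_k)\to1$, the other $q-1\ge2$ terms tend to zero. In the opposite direction they all tend to one, which is impossible. So every $\ell_k$ is constant, and $\delta=0$.

Conversely, if $\delta=0$, constant curves solve (1), and $\bar\pi_k=r_{k,0}$.

Near $\delta=0$, the gap is a smooth nonnegative function of $\delta$ that vanishes at zero. It is therefore $O(\|\delta\|^2)$.

**Step 3: Orderings.** For a nonempty proper set $A$ of categories, let $\bar\pi(A)$ be the solution of (1) for their union. Replacing $\ell$ by $-\ell$ shows that $\bar\pi(A^c)=1-\bar\pi(A)$. A category $k$ placed first or last therefore receives $\bar\pi_k$.

Otherwise, let $A$ and $B$ be the sets of its predecessors and successors. It receives $1-\bar\pi(A)-\bar\pi(B)$. By Step 2, applied to the three merged categories $A$, $\{k\}$ and $B$, this is at most $\bar\pi_k$. The assigned values sum to one, so the vector lies in $\mathcal T$. ∎

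### A.6. Proof of Theorem 2

If $\pi^{(b)}\in\mathcal I$, the equality case of Lemma 2 gives $g_k=f_k$ almost everywhere for $k\ne b$. By continuity, $\sum_{k\ne b}f_k\le1$ on $[0,1]$. So (4) is necessary.

Now assume (4) and fix $x\in\mathcal T$. By (3), it suffices to show that $x\in\mathcal I$.

**Step 1: A kernel.** Let $\tau(y,\lambda)>\max_ky_k$ be the unique solution of
$$\sum_k[\lambda_k(\tau-y_k)]^{-2}=1,$$
and put $\sigma_k(y,\lambda)=[\lambda_k(\tau-y_k)]^{-2}$. This is a weighted version of the choice map associated with Tsallis entropy.

The map is continuous. Its inverse is $y_k=\text{constant}-1/(\lambda_k\sqrt{\sigma_k})$, which gives (K1). For $y_j>y_k$ we have $\sigma_k\le[\lambda_k(y_j-y_k)]^{-2}$, which gives (K2).

The function $\tau$ is convex in $y$, because its epigraph is the convex set
$$\Big\{(y,t):\ t>\max_ky_k,\ \ \sum_k[\lambda_k(t-y_k)]^{-2}\le1\Big\}.$$

Take the sequence of Section A.4 for this kernel and the target $x$, and let $y^N(v)$ be its affine utilities. The functions
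$$h_k^N=G^{-1}(g_k^N)=\lambda_k^N\big(y_k^N-\tau(y^N,\lambda^N)\big)$$
are concave, and
$$h_k^N-\frac{\lambda_k^N}{\lambda_j^N}\,h_j^N=\lambda_k^N\,(y_k^N-y_j^N)\quad\text{is affine.} \tag{7}$$

**Step 2: A limit model.** Each $g_k^N$ is unimodal with values in $[0,1]$, so its total variation is at most two. By Helly's selection theorem, along a subsequence $g^N\to g$ at every point of $(0,1)$.

The limit curves fit the data and have distribution $x+e$. The functions $h_k=G^{-1}(g_k)$ take values in $[-\infty,-1]$ and are concave, as pointwise limits of concave functions. Thus $x+e\in\mathcal I$. By positivity, each interval $D_k=\{g_k>0\}$ contains a neighborhood of $\nu_0$.

**Step 3: The limit attains the target.** Suppose $e\ne0$. Then $A=\{k:e_k<0\}$ and its complement $B$ are both nonempty.

Take $k\in A$ and $j\in B$. By (6), the affine functions in (7) converge to $h_k$ on $D_j$. Since $h_k$ is finite near $\nu_0$, they converge everywhere to an affine function. That function equals $h_k$ near $\nu_0$, so it does not depend on $j$. Hence $h_k$ is affine on the interval $D=\bigcup_{j\in B}D_j$.

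I claim that $D=(0,1)$. If not, $\sum_{k\in A}g_k=1$ on an open interval adjacent to $0$ or to $1$. By Lemma 2, $\sum_{k\in A}f_k\ge1$ at some point of that interval. This sum is convex on $[0,1]$ and, by (4), at most one at both endpoints. It must therefore be identically one. But its integral over $I_1$ is $\sum_{k\in A}m_{k1}<s_0$. This proves the claim.

For $k\in A$, the function $h_k$ is thus affine on $(0,1)$, and Lemma 1(ii) gives $h_k=\ell_k$. Then $x_k+e_k=\bar\pi_k\ge x_k$, which contradicts $e_k<0$. Hence $e=0$ and $x\in\mathcal I$. ∎

### A.7. Proof of Theorem 3

Section A.4 shows that $\mathcal P$ is nonempty. The inclusions follow from Lemma 3 and (3).

Fix $k$. Take independent normal errors, with variance one for category $k$ and variance $\eta^2$ for all the others. For each $\eta>0$, choose a model with these errors that fits the data. Fix $i\ne k$ and let $\eta\to0$. By (B), along a subsequence $L_{ki}$ converges to an affine function $L$.

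Condition on $V=v$. For $j\notin\{i,k\}$, the difference $U_j-U_i$ is normal with mean $\sqrt2\,\eta L_{ji}(v)$ and variance $2\eta^2$. By (B), it tends to zero in probability. The difference $U_k-U_i$ tends in distribution to $N(L(v),1)$. Hence $g_k(v)\to\Phi(L(v))$.

By dominated convergence, $\Phi(L)$ has integrals $m_{k1}$ and $m_{k2}$ over $I_1$ and $I_2$. So $L=\ell_k$ and $\pi_k\to\bar\pi_k$.

The diameter of $\mathcal T$ is $\Delta$. Any point of $\mathcal P$ has a coordinate $k$ with $\bar\pi_k-\pi_k\ge\Delta/q$, and there are points of $\mathcal P$ whose $k$th coordinate approaches $\bar\pi_k$. This gives the lower bound on the diameter. The last claim follows from Theorem 1(i). ∎

### A.8. Proof of Theorem 4

**Step 1: Necessity.** Let the candidate $x\in\mathcal I$ be generated by curves $g$. The first inequality in (5) is (3). On $I_3$, Lemma 2 gives $g_k=1-g_i-g_j\ge1-f_i-f_j$ almost everywhere. Since also $g_k\ge0$, the second inequality follows. The mirror form of Lemma 2 gives the third.

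Probit response curves are strictly positive, so every point of $\mathcal P$ is a candidate. Hence $\mathcal P\subseteq\mathcal C$.

**Step 2: Covariance matrices as triangles.** For $\lambda\in\mathcal S$, consider the triangle with vertices $t_1=(0,0)$, $t_2=(1,0)$ and $t_3$ in the upper half-plane, whose angle at $t_k$ is $\lambda_k\times180^\circ$. Put $\varepsilon_k=\langle t_k,\xi\rangle$, with $\xi$ standard normal in $\mathbb R^2$. This defines a probit kernel with $d_{kj}=\|t_k-t_j\|$.

Fix $x\in\mathcal C$ and take the sequence of Section A.4 with target $x$. Then $x+e\in\overline{\mathcal P}$, and it remains to show that $e=0$.

Given $V=v$, put
$$W_{kj}=\frac{U_k-U_j}{d_{kj}}=L_{kj}(v)+\langle n_{kj},\xi\rangle,\qquad n_{kj}=\frac{t_k-t_j}{d_{kj}}.$$
By (B), we may assume that all the lines $L_{kj}$ and unit vectors $n_{kj}$ converge. I use the same symbols for their limits. Each limit $W_{kj}$ is normal with variance one, so the curves converge pointwise to
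$$g_k(v)=\mathbb P(W_{kj}\ge0\text{ for both }j\ne k).$$
The limit curves sum to one, fit the data, and have distribution $x+e$.

Suppose $e\ne0$. The minimum of its entries is negative and is attained once or twice. The next two steps exclude both possibilities.

**Step 3: One minimizer.** After relabeling, $e_1<\min(e_2,e_3)$. By the law of sines and (6),
$$\frac{d_{23}}{d_{12}}=\frac{\sin(\lambda_1\times180^\circ)}{\sin(\lambda_3\times180^\circ)}\le\frac{2\lambda_1}{\min(\lambda_2,\lambda_3)}\to0 .$$
By the triangle inequality, $d_{13}/d_{12}\to1$. The identity $d_{13}W_{13}=d_{12}W_{12}+d_{23}W_{23}$ then shows that $W_{13}=W_{12}$ in the limit.

Thus $g_1=\Phi(L_{12})$, and $L_{12}=\ell_1$ by Lemma 1(ii). It follows that $x_1+e_1=\bar\pi_1\ge x_1$, which contradicts $e_1<0$.

**Step 4: Two minimizers.** After relabeling, $e_1=e_2<0<e_3$. By (6), $\lambda_3\to1$, so in the limit $n_{23}=-n_{13}$. Write $a=L_{13}$, $b=L_{23}$ and $\zeta=\langle n_{13},\xi\rangle$. Category 3 is the event $b\le\zeta\le-a$, so
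$$g_3=\big(1-\Phi(a)-\Phi(b)\big)_+ .$$
We also have $g_1\le\Phi(a)$ and $g_2\le\Phi(b)$. Since the curves sum to one, both are equalities on the set $J=\{a+b<0\}=\{g_3>0\}$.

The curve $g_3$ has positive integrals $m_{31}$, $m_{32}$ and $m_{33}+e_3$ over the three strata. So $J$ is a half-line or the whole line, and it meets all three strata. It therefore contains $I_1\cup I_2$ or $I_2\cup I_3$.

Suppose $J\supseteq I_1\cup I_2$. Lemma 1(ii) gives $a=\ell_1$ and $b=\ell_2$. By the second inequality in (5),
$$m_{33}+e_3=\int_{I_3}(1-f_1-f_2)_+\,d\Phi\le m_{33},$$
which contradicts $e_3>0$.

Suppose instead that $J\supseteq I_2\cup I_3$. The curves $\tilde f_1$ and $\Phi(a)$ have the same integral over $I_2$. Because $e_1<0$, the curve $\tilde f_1$ has the larger integral over $I_3$. The affine function $\tilde\ell_1-a$ therefore vanishes inside $I_2$ and is positive somewhere in $I_3$, so it is negative on $I_1$. The same holds for $\tilde\ell_2-b$. Since $g_3$ is positive on a subset of $I_1$ of positive measure,
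$$\int_{I_1}(1-\tilde f_1-\tilde f_2)_+\,d\Phi>\int_{I_1}\big(1-\Phi(a)-\Phi(b)\big)_+\,d\Phi=m_{31}.$$
This contradicts the third inequality in (5).

Hence $e=0$ and $x\in\overline{\mathcal P}$. ∎
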